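\documentclass[11pt, reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amssymb,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}

\title[Nets That Are Convex by Construction]{Neural Nets That Are Convex by Construction Suffer the Curse of Dimensionality on Easy Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much expressive power a deep net can lose when its architecture forces it to be convex. We construct convex semialgebraic functions on $[0,1]^d$ that ordinary $\Relu$ nets of width $d+O(1)$ approximate uniformly to accuracy $\ep$ with depth polynomial in $d$ and $\log(1/\ep)$. An input-convex net needs $\ep^{-\Omega(d)}$ neurons for the same task, whatever its depth, weights and activations. This bound persists if the net may solve linear or semidefinite programs. Up to the constant in the exponent, no larger gap is possible, since a plain maximum of affine functions approximates every Lipschitz convex function at this cost.
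\end{abstract}

\maketitle

\section{Introduction}

In structured prediction, control and optimal transport, one often wants a neural net whose output is convex in its input. The standard method is to combine convex activations by operations that preserve convexity \cite{AXK}. Hanin \cite{Han} argued that the convexity of $\Relu$ makes it a natural fit for convex targets. He showed that a net of width $d+1$ and depth $N$, which takes a running maximum of affine functions, approximates any Lipschitz convex function on $[0,1]^d$ with error $O(N^{-2/d})$.

This rate has the curse of dimensionality: accuracy $\ep$ costs $\ep^{-\Theta(d)}$ neurons. For a generic convex function that is unavoidable. The appeal of depth, however, is that it can be exponentially more efficient on functions with structure \cite{Yar1}. It is therefore natural to ask:

\begin{enumerate}
\item[{\bf Q1.}] If some small $\Relu$ net approximates a convex function, does a small net that is convex by construction approximate it too? \medskip
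\item[{\bf Q2.}] If not, how large can the loss be, and can richer convex layers repair it? \medskip
\end{enumerate}

Theorem \ref{T:nets} shows that the loss can be as large as Hanin's construction permits, up to the constant in the exponent. For one function $f_d$ and all small $\ep$, the two costs are
\[
\big(d\log(1/\ep)\big)^{O(1)}\qquad\text{and}\qquad \ep^{-\Theta(d)}.
\]
The gap is thus exponential in the product of the dimension and the number of correct digits.

We deduce this from Theorem \ref{T:programs}, which concerns convex programs and settles the second half of Q2. The function $f_d$ can be evaluated by circuits of polynomial size, but every semidefinite program that approximates it has size $\ep^{-\Omega(d)}$.

\section{Statement of Results}

Write $\norm{f}_{C^0}$ for the supremum of $|f|$ on $[0,1]^d$. Lipschitz constants refer to the sup norm on $\R^d$. The letters $c,C$ denote positive absolute constants, which may change from line to line. As in \cite{Han}, a $\Relu$ net of width $w$ and depth $n$ is a composition $\Relu\circ A_n\circ\cdots\circ\Relu\circ A_1$, where the $A_j$ are affine and the hidden layers have dimension $w$.

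An \emph{input-convex net} with $r$ neurons and fan-in $k\geq 1$ computes
\begin{equation}\label{E:net}
y_j=\phi_j\big(A_j(x,y_1,\ldots,y_{j-1})\big),\qquad j=1,\ldots,r,
\end{equation}
and outputs an affine function of $(x,y)$. Here $A_j$ is an affine map into $\R^k$, and $\phi_j:\R^k\to\R$ is any convex function. The output and the right side of \eqref{E:net} must be nondecreasing in each $y_i$. Nothing else is restricted. Fan-in $1$ covers the nets of \cite{AXK}, with a different activation allowed at every neuron. Fan-in $2$ covers max gates and log-sum-exp gates, and in particular the recursion $y_j=\max\{y_{j-1},g_j(x)\}$ implemented in \cite{Han}.

\begin{theorem}\label{T:nets}
For every $d\geq C$ there are a convex, semialgebraic, $1$-Lipschitz function $f_d:[0,1]^d\to[0,1]$ and a number $\ep_d\geq d^{-2}$ such that the following hold for all $0<\ep\leq\ep_d$.
\begin{description}
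\item[1. (ordinary nets)] Some $\Relu$ net $\mathcal N$ with $\norm{f_d-f_{\mathcal N}}_{C^0}\leq\ep$ has
\[
\mathrm{width}(\mathcal N)\leq d+C,\qquad \mathrm{depth}(\mathcal N)\leq\big(d\log(1/\ep)\big)^C.
\]
\item[2. (input-convex nets, lower bound)] Every input-convex net of fan-in $k\leq\sqrt d$ that approximates $f_d$ uniformly within $\ep$ has at least $\ep^{-cd/k}$ neurons.
\item[3. (input-convex nets, upper bound)] A running maximum of $\lceil1/\ep\rceil^d$ affine functions approximates $f_d$ uniformly within $\ep$.
\end{description}
Moreover, $\ep_d\geq c$ for infinitely many $d$.
\end{theorem}

Part 3 is elementary and holds for every $1$-Lipschitz convex function. The content of the theorem is that parts 1 and 2 hold for the same function. By the last sentence, the gap is exponential in $d$ already at a fixed accuracy. The constant $c$ that we obtain is very small, and we do not determine its best value. The nets in part 1 are close to a convex function but need not be convex themselves.

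To allow optimization layers, we pass to a larger class of models. A \emph{convex program of fan-in $k$} is a formula
\begin{equation}\label{E:program}
F(x)=\inf_y\big\{L_0(x,y)\;:\;L_j(x,y)\in\mathcal K_j,\ j=1,\ldots,J\big\}
\end{equation}
with affine maps $L_j$. Each $\mathcal K_j$ is either an arbitrary convex subset of $\R^{k+1}$ or the cone of positive semidefinite matrices of some order. The \emph{size} is the number of constraints of the first kind plus the sum of the orders of those of the second kind. The coefficients and the number of variables $y$ are unrestricted.

\begin{theorem}\label{T:programs}
For every $d\geq C$ there are a convex, semialgebraic, $1$-Lipschitz function $f_d:[0,1]^d\to[0,1]$ and a number $\ep_d\geq d^{-2}$, with $\ep_d\geq c$ for infinitely many $d$, such that:
\begin{enumerate}[label=(\alph*)]
\item For every $\ell\geq1$, a Boolean circuit of size $(d\ell)^C$ computes $f_d$ within $2^{-\ell}$ at all points of $[0,1]^d\cap2^{-\ell}\Z^d$.
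\item If $0<\ep\leq\ep_d$ and $1\leq k\leq\sqrt d$, then every convex program $F$ of fan-in $k$ with $\norm{f_d-F}_{C^0}\leq\ep$ has size at least $\ep^{-cd/k}$.
\end{enumerate}
\end{theorem}

Part (b) has a geometric reading. Consider the convex semialgebraic set
\[
E_d=\{(x,s)\in[0,1]^{d+1}:f_d(x)\leq s\}.
\]
If the projection of a spectrahedron contains $E_d$ and lies within distance $\ep/2$ of it, then its lower boundary approximates $f_d$ within $\ep$. The spectrahedron therefore needs matrices of order at least $\ep^{-cd}$.

For $\ep\leq d^{-2}$ the proofs use only standard facts and the existence of expander graphs. To reach constant accuracy we also quote a theorem on quantum LDPC codes (Proposition \ref{P:codes}).

\section{Relation to Previous Work}

Our results touch on the following lines of research.
\begin{enumerate}
\item Gagneux--Massias--Soubies--Gribonval \cite{GMSG} found convex $\Relu$ nets that no input-convex net of the same architecture computes. Bakaev et al.\ \cite{BBHRY} separated the two models by depth. Both results concern exact representation. Hertrich--Loho \cite{HeLo} bounded the size of input-convex nets from below by extension complexity, which gives exponential bounds through results such as Rothvoss's theorem on matchings \cite{Rot}. We follow them in passing from nets to programs.
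\medskip
\item Lee--Raghavendra--Steurer \cite{LRS} introduced the strategy of converting a small semidefinite program into a sum of squares of low degree. Exponential and nearly exponential bounds for approximating explicit combinatorial problems were recently proved in \cite{BI} and by Kothari--Lin \cite{KoLi}. These are the closest earlier results. At fixed $\ep$, Theorem \ref{T:programs}(b) is a statement of the same kind. Lemma \ref{L:gram} is our version of the conversion, and we claim no priority for it. However, a $0/1$ polytope in $\R^d$ always has an exact formulation of size $2^d$, so bounds for such polytopes cannot grow as $\ep\to0$. To our knowledge, Theorem \ref{T:programs} gives the first bound $\ep^{-\Omega(d)}$ on convex programs for a function that is easy to evaluate.
\medskip
\item Ben-Tal--Nemirovski \cite{BN} approximate the Euclidean ball by linear programs of size $O(d\log(1/\ep))$. So convex programs can escape the curse of dimensionality. Fawzi \cite{Faw} proved that linear programs approximating the $n\times n$ density matrices within a constant factor have size $e^{\Omega(\sqrt n)}$. Scheiderer \cite{Sch} proved that some convex semialgebraic sets have no exact semidefinite representation. Our statement about $E_d$ is a quantitative form of this phenomenon, with an exponent of optimal order.
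\medskip
\item Lemma \ref{L:pseudo} is Grigoriev's argument for parity equations \cite{Gri}, in the form used by Hopkins--Lin \cite{HoLi} for quantum codes. Property (P2) below is the clustering property used in \cite{ABN}. G\"o\"os--Jain--Watson \cite{GJW} combined parity equations with gadgets of constant size to bound extension complexity. Two ingredients are specific to this article. One is a gadget of constant \emph{dimension} that gets harder as $\ep\to0$. The other is a convex relaxation that remains easy to evaluate.
\medskip
\item The proof of part 1 of Theorem \ref{T:nets} uses known devices. These are digit extraction and shifted grids (see e.g.\ \cite{Yar2}), and the storage of many values in one neuron \cite{VYS}.
\end{enumerate}

\section{Proof of Theorem \ref{T:programs}}

The input of $f_d$ will encode a sparse polynomial optimization problem, and $f_d$ will be a relaxation of its optimal value. Certain inputs encode an unsolvable system of parity equations, in which each bit records whether a point lies just above or just below a parabola. The relaxation detects that the system is unsolvable. We will show that a small convex program cannot.

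We begin with the equations. Write $|e|$ for the Hamming weight of $e\in\F_2^n$, and fix integers $\Delta\geq3$, $K\geq1$ and a number $0<\delta\leq1/2$. A \emph{parity system} with $n$ equations and \emph{gap} $m\in\{1,\ldots,n\}$ consists of an $n\times N$ matrix $M$ and a matrix $H$ over $\F_2$, a vector $\chi\in\F_2^n$, and an integer $m_0\geq0$. Both matrices have at most $\Delta$ ones in each row and column, and $HM=0$, $H\chi=0$. Writing $\norm{e}$ for the Hamming distance from $e$ to $\im M$, we require:
\begin{enumerate}
\item[(P1)] $\norm{\chi}\geq m_0+m$.
\item[(P2)] If $|He|<\Delta m$, then $\norm{e}\leq m_0$ or $\norm{e}\geq m_0+m$. A Boolean circuit of size $n^C$ decides, for such $e$, which case holds.
\item[(P3)] If $|e|\leq\delta n$, then some $e'\in e+\im H^T$ has $|e'|\leq K|M^Te|$.
\end{enumerate}
Let $S_v\subseteq\{1,\ldots,N\}$ be the support of row $v$ of $M$. Equation $v$ asks that the variables in $S_v$ sum to $\chi_v$. The supports of the rows of $H$ are called \emph{checks}. After deleting zero columns of $M$, we have $N\leq\Delta n$.

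Systems with a large gap come from the quantum Tanner codes of Leverrier--Z\'emor and the decoder of Gu--Pattison--Tang.

\begin{proposition}[\cite{LZ,GPT}]\label{P:codes}
There are constants $\Delta,K,\delta$ such that the following holds for infinitely many $n$. There are matrices $M,H$ over $\F_2$, with at most $\Delta$ ones in each row and column, such that $\im M\subsetneq\ker H\subseteq\F_2^n$. A polynomial-time algorithm, given $He$ with $|e|\leq\delta n$, returns some $e'\in e+\im M$ with $|e'|\leq K|He|$. The same holds with $(M,H)$ replaced by $(H^T,M^T)$.
\end{proposition}

Here $H$ and $M^T$ are the two check matrices of the code. The bound on $|e'|$ is a feature of the decoder in \cite{GPT}. Each of its steps flips a bounded number of bits and lowers a nonnegative integer potential whose initial value is $O(|He|)$.

\begin{lemma}\label{L:systems}
For suitable absolute constants $\Delta,K,\delta$, parity systems exist with $m=1$ for every even $n\geq4$, and with $m\geq cn$ for infinitely many $n$.
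\end{lemma}

\begin{proof}
For every even $n\geq 4$ there is a $3$-regular graph on $n$ vertices in which any set of $j\leq n/2$ vertices has at least $j/K$ outgoing edges \cite{Bol}. Let $M$ be its vertex-edge incidence matrix, so that $\im M$ consists of the vectors of even weight. Take $H=0$, $m_0=0$, $m=1$, and let $\chi$ have odd weight. Then (P1)--(P3) hold.

Next take $M,H$ from Proposition \ref{P:codes} with $n$ large. Choose $\chi\in\ker H\setminus\im M$, and set $m=\lfloor\delta n/(K\Delta+1)\rfloor$ and $m_0=K\Delta m$. If $\norm{e}\leq\delta n$, the decoder applied to $He$ finds a vector in $e+\im M$ of weight at most $K|He|$. Hence $\norm{\chi}>\delta n\geq m_0+m$, and the dichotomy in (P2) holds. To decide it, run the decoder for its allotted time, and test whether its output satisfies $|e'|\leq m_0$ and $e+e'\in\im M$. Property (P3) follows from the last sentence of the proposition.
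\end{proof}

Although the equations have no solution, polynomials of low degree behave as if they had one. We identify sets with their indicator vectors and write $z^S=\prod_{i\in S}z_i$.

\begin{lemma}\label{L:pseudo}
Suppose $\delta n\geq2$, and let $D=\delta n/(8K)$. There is a linear functional $\pE$ on functions of $z\in\{\pm1\}^N$ such that
\[
\pE[1]=1,\qquad \pE[z^{S_v}]=(-1)^{\chi_v},\qquad |\pE[z^S]|\leq1\quad\text{for all }v,S,
\]
and the matrix $\big(\pE[z^Sz^{S'}]\big)_{|S|,|S'|\leq D}$ is positive semidefinite.
\end{lemma}

\begin{proof}
Set $\pE[z^S]=(-1)^{\chi\cdot e}$ if $S=M^Te$ for some $e$ with $|e|\leq\delta n/2$, and $\pE[z^S]=0$ otherwise. By (P3), two choices of $e$ differ by an element of $\im H^T$. Since $H\chi=0$, the definition is consistent. The three displayed properties follow.

For $|S|,|S'|\leq D$, write $S\sim S'$ if $S+S'=M^Te$ with $|e|\leq\delta n/2$. By (P3) and $M^TH^T=0$, we may then take $|e|\leq2KD=\delta n/4$. Hence $\sim$ is an equivalence relation, and the matrix is block diagonal with respect to its classes. In a given class fix $S_*$, and write $S+S_*=M^Te_S$ with $|e_S|\leq\delta n/4$. The block has entries $(-1)^{\chi\cdot e_S}(-1)^{\chi\cdot e_{S'}}$, so it is positive semidefinite.
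\end{proof}

\medskip
We now construct $f_d$. Let $X=[0,1]^4$. For points $\xi=(a,b,h,\tau)$ and $\xi'=(a',b',h',\tau')$ of $X$, put
\[
\omega(\xi,\xi')=h-h'-\tfrac12(a-a')(b+b'),\qquad
\sigma(\xi,\xi')=\begin{cases}0,&|\omega(\xi,\xi')|\leq\frac12(\tau+\tau'),\\ 1,&\text{otherwise.}\end{cases}
\]
We regard $\sigma$ as taking values in $\F_2$. Note that $\sigma(\xi,\xi)=0$.

A \emph{configuration} $\xi$ gives each equation $v$ its own copies of its variables, namely a point $\xi_v=(\xi_{v,i})_{i\in S_v}\in X^{S_v}$. For each variable $i$, fix an equation $v(i)$ containing it, and write $\bar\xi_i=\xi_{v(i),i}$. Define a word $\lambda(\xi)\in\F_2^n$ by
\[
\lambda_v(\xi)=\sum_{i\in S_v}\sigma(\xi_{v,i},\bar\xi_i).
\]
Call $\xi$ \emph{good} if $\norm{\lambda(\xi)}\leq m_0$. Call a pair of configurations $(\xi,\xi')$ \emph{discordant at $v$} if either $\lambda(\xi')$ has odd weight on some check containing $v$, or
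\begin{equation}\label{E:discord}
\lambda_v(\xi)+\lambda_v(\xi')\neq\sum_{i\in S_v}\sigma(\bar\xi_i,\bar\xi'_i).
\end{equation}
Say that two equations are adjacent if they share a variable or a check, and let $\mathcal B(v)$ be the ball of radius $2$ around $v$. These balls have size at most an absolute constant $\Gamma\in\mathbb N$. Discordance at $v$ depends only on $\xi_u,\xi'_u$ for $u\in\mathcal B(v)$.

Let $q=(q_v)$ be a list in which $q_v$ is a real polynomial of degree at most $4\Delta$ on $X^{S_v}$. Define
\[
U(\xi)=\sum_vq_v(\xi_v),\qquad A_v=\max q_v,\qquad A=\sum_vA_v,
\]
and
\[
D_v=\inf\Big\{\sum_{u\in\mathcal B(v)}\big(2A_u-q_u(\xi_u)-q_u(\xi'_u)\big)\;:\;(\xi,\xi')\text{ is discordant at }v\Big\}\in[0,\infty].
\]
Thus $D_v$ is the cheapest way to create discordance at $v$. Finally, set
\begin{equation}\label{E:Phi}
B=A-\frac1{2\Gamma}\min_{|I|=m}\sum_{v\in I}D_v,\qquad\quad
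\Phi(q)=\max\Big\{B,\ \sup_{\xi\text{ good}}U(\xi)\Big\},
\end{equation}
where $I$ ranges over sets of $m$ equations.

Unwinding the definition, $B$ is the supremum of
\begin{equation}\label{E:B}
\sum_u\Big(1-\frac{|I\cap\mathcal B(u)|}{\Gamma}\Big)A_u+\frac1{2\Gamma}\sum_{v\in I}\sum_{u\in\mathcal B(v)}\big(q_u(\xi^v_u)+q_u(\xi'^v_u)\big)
\end{equation}
over all $I$ and all choices of pairs $(\xi^v,\xi'^v)$ discordant at $v\in I$. All coefficients in \eqref{E:B} are nonnegative, and those attached to a given $u$ sum to $1$. Hence $\Phi$ is a supremum of linear functionals of the form $\sum_u\int q_u\,d\mu_u$, with probability measures $\mu_u$. It is therefore convex and positively homogeneous. It is also $1$-Lipschitz for the $\ell^1$ norm on the coefficients of $q$, since monomials are bounded by $1$. By the Tarski--Seidenberg theorem, it is semialgebraic.

Each $q_v$ has at most $C_1$ coefficients, where $C_1\in\mathbb N$ is absolute. Given a large $d$, use Lemma \ref{L:systems} to choose a system with $C_1n\leq d\leq2C_1n$, taking it from the second family whenever possible. Identify $q$ with a vector in $\R^d$, ignoring surplus coordinates, and set
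\[
f_d(x)=\frac12+\frac1d\,\Phi\big(x-\tfrac12\mathbf 1\big),\qquad \ep_d=\min\{\ep_0,(m/d)^2\}.
\]
Here $\ep_0$ is a small absolute constant, fixed at the end of the proof. Then $f_d$ and $\ep_d$ have the properties in the first sentence of the theorem.

The next lemma is the reason that $f_d$ is easy to evaluate.

\begin{lemma}\label{L:switch}
Let $\xi^*$ be a configuration with $q_v(\xi^*_v)=A_v$ for all $v$. If $\xi^*$ is good, then $\Phi=A$. If it is not good, then $\Phi=B$. If $|H\lambda(\xi^*)|\geq\Delta m$, then $\Phi=A=B$.
\end{lemma}

\begin{proof}
We always have $B\leq\Phi\leq A$, and the first claim follows. If $|H\lambda(\xi^*)|\geq\Delta m$, then at least $m$ equations lie in checks on which $\lambda(\xi^*)$ has odd weight. The pair $(\xi^*,\xi^*)$ shows that $D_v=0$ for each of them. This proves the third claim.

Suppose now that $\xi^*$ is not good, and let $\xi$ be good. Assume that $(\xi,\xi^*)$ is discordant at fewer than $m$ equations. Then $|H\lambda(\xi^*)|<\Delta m$. Also, as $v$ varies, the right side of \eqref{E:discord} forms a vector in $\im M$. Hence
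\[
\norm{\lambda(\xi^*)}<\norm{\lambda(\xi)}+m\leq m_0+m.
\]
By (P2), $\xi^*$ is good, a contradiction. So the pair is discordant on some set $I$ of $m$ equations, and
\[
A-B\leq\frac1{2\Gamma}\sum_{v\in I}\sum_{u\in\mathcal B(v)}\big(A_u-q_u(\xi_u)\big)\leq A-U(\xi).
\]
Thus $U(\xi)\leq B$ for every good $\xi$.
\end{proof}

To prove part (a), let $\xi^*_v$ be the lexicographically first maximizer of $q_v$. Consider the statements
\[
\lambda_v(\xi^*)=1,\qquad A_v\geq s,\qquad D_v\geq s,\qquad D_v=\infty.
\]
Each is a first-order formula over the reals, with rational coefficients, in $s$ and a bounded number of coordinates of $x$. Up to renaming variables, these formulas come from a finite list that does not depend on $d$. By quantifier elimination, each is a fixed Boolean combination of integer polynomial inequalities.

At a point of $2^{-\ell}\Z^d$ in the cube, a circuit of size $(d\ell)^C$ therefore finds $\lambda(\xi^*)$ exactly. By bisection it also finds each $A_v$ and each finite $D_v$ within $2^{-\ell}/C$, since these numbers are bounded by an absolute constant. Summing and sorting give $A$ and $B$ within $d\,2^{-\ell-1}$. Lemma \ref{L:switch} and the circuit in (P2) determine which of them equals $\Phi$. This proves (a).

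\medskip
We turn to (b), and first describe the hard inputs. Fix $0<t\leq1$. Identify a parabola $P(s)=\alpha+\beta s+\gamma s^2$ with its coefficients, and let it range over $\Omega=[-3,3]^2\times[0,1]$. For $\xi=(a,b,h,\tau)\in X$, put
\[
Z_P(\xi)=h-P(a),\qquad \pi_P(\xi)=\big(b-P'(a)\big)^2+\big(Z_P(\xi)^2-t^2\big)^2+(\tau-t)^2.
\]
For $\mathbf P=(P_1,\ldots,P_N)\in\Omega^N$, define nonpositive polynomials of degree at most $4\Delta$ by
\begin{equation}\label{E:test}
q^{\mathbf P}_v(\xi_v)=-\Big(\prod_{i\in S_v}Z_{P_i}(\xi_{v,i})-(-1)^{\chi_v}t^{|S_v|}\Big)^2-\sum_{i\in S_v}\pi_{P_i}(\xi_{v,i}).
\end{equation}

\begin{lemma}\label{L:test}
For every $\mathbf P\in\Omega^N$ we have $\Phi(q^{\mathbf P})\leq-mt^{2\Delta}/(200\,\Gamma)$.
\end{lemma}

\begin{proof}
Let $\eta_P(\xi)\in\F_2$ be $1$ if $Z_P(\xi)<0$, and $0$ otherwise. We claim that
\begin{equation}\label{E:sigma}
\pi_P(\xi),\,\pi_P(\xi')<t^4/100\quad\Longrightarrow\quad\sigma(\xi,\xi')=\eta_P(\xi)+\eta_P(\xi').
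\end{equation}
Indeed, at both points the quantities $|b-P'(a)|$, $\big||Z_P|-t\big|$ and $|\tau-t|$ are below $t/10$. Since $P'$ is affine, $P(a)-P(a')=\frac12(a-a')(P'(a)+P'(a'))$. Hence $\omega(\xi,\xi')$ is within $t/10$ of $Z_P(\xi)-Z_P(\xi')$. So $|\omega|<0.3t$ if the two signs agree, and $|\omega|>1.7t$ if they differ. This proves \eqref{E:sigma}.

Put $\vartheta=t^{2\Delta}/100$. Say that a configuration $\xi$ \emph{fails} at $v$ if $q^{\mathbf P}_v(\xi_v)\leq-\vartheta$. If it does not fail at $v$, then $\pi_{P_i}(\xi_{v,i})<t^4/100$ for all $i\in S_v$, and $\sum_{i\in S_v}\eta_{P_i}(\xi_{v,i})=\chi_v$. If it fails neither at $v$ nor at an adjacent equation, then \eqref{E:sigma} gives
\begin{equation}\label{E:word}
\lambda_v(\xi)=\big(\chi+M\eta(\xi)\big)_v,\qquad\text{where }\eta(\xi)=\big(\eta_{P_i}(\bar\xi_i)\big)_{i\leq N}.
\end{equation}

Suppose a good configuration fails at exactly $j$ equations. Then \eqref{E:word} gives $\norm{\chi}\leq m_0+\Gamma j$. By (P1) we get $j\geq m/\Gamma$, and so $U(\xi)\leq-m\vartheta/\Gamma$.

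Next suppose that neither $\xi$ nor $\xi'$ fails anywhere in $\mathcal B(v)$. On each check containing $v$, the word $\lambda(\xi')$ agrees with $\chi+M\eta(\xi')\in\ker H$. By \eqref{E:word} and \eqref{E:sigma}, the two sides of \eqref{E:discord} are equal. So the pair is not discordant at $v$. Consequently each inner sum in \eqref{E:B} is at most $-\vartheta$. Since $A_u\leq0$, we obtain $B\leq-m\vartheta/(2\Gamma)$.
\end{proof}

The next step shows that the side of a point on which a parabola passes is hard to detect. For $(a,b,h)\in[0,1]^3$, $z=\pm1$, and a bounded Borel function $\phi$ on $\Omega$, set
\[
T_z\phi(a,b,h)=\int_0^1\phi\big(h-zt-ab+\gamma a^2,\ b-2\gamma a,\ \gamma\big)\,d\gamma.
\]
This is an average over parabolas in $\Omega$ with $P'(a)=b$ and $h-P(a)=zt$. All $L^2$ norms below use Lebesgue measure, and we write $\rho=t^{1/4}$.

\begin{lemma}\label{L:smooth}
We have $\norm{T_\pm\phi}_{L^2}\leq\norm{\phi}_{L^2}$ and $\norm{T_+\phi-T_-\phi}_{L^2}\leq6\rho\norm{\phi}_{L^2}$.
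\end{lemma}

\begin{proof}
Extend $\phi$ by zero, and let $\hat\phi(\mu,\nu,\gamma)$ be its Fourier transform in the first two variables. For fixed $a$, use the coordinates $(h-ab,b)$ and let them range over $\R^2$. This can only increase the norms on the left. In these coordinates, the Fourier transform of $T_z\phi$ is
\[
e^{-2\pi i\mu zt}\,\psi(\mu a^2-2\nu a),\qquad\text{where }\psi(s)=\int_0^1\hat\phi(\mu,\nu,\gamma)e^{2\pi i\gamma s}\,d\gamma.
\]
Fix $(\mu,\nu)$ with $\mu\neq0$, and let $E=\int_0^1|\hat\phi(\mu,\nu,\gamma)|^2d\gamma$. Then $|\psi|^2\leq E$ and $\int_\R|\psi|^2=E$. The first fact, integrated over $a,\mu,\nu$, proves the first estimate.

Outside the interval $|a-\nu/\mu|\leq|\mu|^{-1/2}$, the map $a\mapsto\mu a^2-2\nu a$ has two monotone branches. On each of them its derivative has size at least $2|\mu|^{1/2}$. Therefore
\[
\int_0^1|\psi(\mu a^2-2\nu a)|^2\,da\leq3|\mu|^{-1/2}E.
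\]
Multiply by $4\sin^2(2\pi\mu t)\leq4(2\pi|\mu|t)^{1/2}$ and integrate over $(\mu,\nu)$. Since $12\sqrt{2\pi}<36$, the second estimate follows.
\end{proof}

Applying this in one variable at a time, we can write an averaged semidefinite matrix as a square whose terms of high degree are small.

\begin{lemma}\label{L:gram}
Let $Q$ be a Borel function on $\Omega^N$ whose values are positive semidefinite matrices of trace at most $p$. There are a point $\theta\in([0,1]^3)^N$ and matrices $W_S$, for $S\subseteq\{1,\ldots,N\}$, such that $\norm{W_S}_{\mathrm{op}}^2\leq18^Np$ and, for all $z\in\{\pm1\}^N$,
\[
(T_{z_1}\otimes\cdots\otimes T_{z_N})Q(\theta)=W(z)^TW(z),\qquad W(z)=\sum_S\rho^{|S|/2}z^SW_S.
\]
\end{lemma}

\begin{proof}
Write $\norm{\cdot}_F$ for the Frobenius norm. We use a known variant of the Powers--St\o rmer inequality \cite{PS}: for $Y,Y'\succeq0$,
\begin{equation}\label{E:PS}
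\norm{(Y-Y')^2}_F\leq\norm{Y^2-Y'^2}_F.
\end{equation}
To check it, let $w$ be a unit eigenvector of $Y-Y'$ with eigenvalue $\kappa$. Then
\[
|w^T(Y^2-Y'^2)w|=|\kappa|\,w^T(Y+Y')w\geq\kappa^2.
\]
Now square this and sum over an orthonormal eigenbasis.

Given $Q_+,Q_-\succeq0$, define
\[
V_0=\frac{\sqrt{Q_+}+\sqrt{Q_-}}2,\qquad V_1=\frac{\sqrt{Q_+}-\sqrt{Q_-}}{2\sqrt\rho},\qquad
\mathcal G(Q_+,Q_-)=\begin{pmatrix}V_0\\V_1\end{pmatrix}\begin{pmatrix}V_0&V_1\end{pmatrix}.
\]
This is a positive semidefinite matrix of twice the order, and
\begin{equation}\label{E:recover}
Q_z=J_z^T\,\mathcal G(Q_+,Q_-)\,J_z,\qquad J_z=\begin{pmatrix}\mathrm{Id}\\z\sqrt\rho\,\mathrm{Id}\end{pmatrix},\qquad z=\pm1.
\end{equation}
Since $V_0^2+\rho V_1^2=(Q_++Q_-)/2$, inequality \eqref{E:PS} gives
\begin{equation}\label{E:step}
\norm{\mathcal G(Q_+,Q_-)}_F=\norm{V_0^2+V_1^2}_F\leq\frac{\norm{Q_++Q_-}_F}2+\frac{\norm{Q_+-Q_-}_F}{4\rho}.
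\end{equation}

Set $G_0=Q$ and $G_i=\mathcal G(T_+^{(i)}G_{i-1},T_-^{(i)}G_{i-1})$, where $T^{(i)}_\pm$ acts on the $i$th variable. Thus $G_i$ is a bounded Borel function on $([0,1]^3)^i\times\Omega^{N-i}$ with positive semidefinite values. Lemma \ref{L:smooth} applies to each matrix entry. By \eqref{E:step}, the $L^2$ norm of $\norm{G_i}_F$ is therefore at most $3$ times that of $\norm{G_{i-1}}_F$. The $L^2$ norm of $\norm{G_0}_F$ is at most $6^Np$, because $\Omega$ has volume $36$. Hence $\norm{G_N(\theta)}_F\leq18^Np$ for some $\theta$.

The matrices $J_z$ are constant, so multiplication by them commutes with the averaging operators. Using \eqref{E:recover} $N$ times, we get
\[
(T_{z_1}\otimes\cdots\otimes T_{z_N})Q(\theta)=J(z)^TG_N(\theta)J(z),\qquad J(z)=J_{z_N}\cdots J_{z_1}.
\]
The matrix $J(z)$ is a column of $2^N$ blocks $\rho^{|S|/2}z^S\,\mathrm{Id}$. Take the $W_S$ to be the corresponding block columns of $G_N(\theta)^{1/2}$.
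\end{proof}

The last ingredient turns a convex program into such a function $Q$. It is a version of the factorization theorem of \cite{Yan,GoPT}, with a rescaling in the spirit of \cite{BDP}.

\begin{lemma}\label{L:factor}
Let $f:[0,1]^d\to[0,1]$ be $1$-Lipschitz and let $0<\ep\leq1/4$. Suppose a convex program of size $r$ and fan-in $k$ approximates $f$ uniformly within $\ep$. Put
\[
p=(6kr/\ep)^{3k}+2d+1.
\]
There is a Borel function $Q(x,s)\succeq0$, defined for $x\in[0,1]^d$ and $f(x)\leq s\leq1$, with $\tr Q\leq p$ and the following property. For each affine $g$ with $0\leq g\leq f$ on the cube, there are a matrix $R\succeq0$ with $\tr R\leq4$ and a constant $\kappa\leq8\ep$ such that
\[
\tr\big(RQ(x,s)\big)=s-g(x)+\kappa\qquad\text{for all such }(x,s).
\]
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the convex set of all $(x,s,y)$ that satisfy the constraints in \eqref{E:program}, together with $x\in[0,1]^d$ and $s\geq L_0(x,y)$. Subdivide the cube by a grid of mesh at most $\ep$. For each grid point $x$, choose $y_x$ with $(x,f(x)+2\ep,y_x)\in\mathcal S$. Let $\mathcal Z\subseteq\mathcal S$ be the convex hull of these points and the points $(x,2,y_x)$. Whenever $f(x)\leq s\leq1$, the polytope $\mathcal Z$ contains a point lying over $(x,s+3\ep)$. Let $\zeta(x,s)$ be the one of least Euclidean norm. This is a Borel function.

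We first replace the arbitrary convex sets by polytopes. Let $\mathcal K$ be a polytope of dimension at most $k'=k+1$, and let $\ep'=\ep/r$. By John's theorem, we can choose coordinates on its affine hull, centered at some $o\in\mathcal K$, in which $\mathcal K$ lies between the balls of radius $1$ and $k'$. Take a maximal $(\ep'/k')$-separated subset of the polar of $\mathcal K$. It has at most $(3k'/\ep')^{k'}$ points $w$. The inequalities $\langle w,\cdot\rangle\leq1-\ep'$ define a polyhedron $\Pi$ that misses the boundary of $\mathcal K$. Hence
\[
(1-\ep')\mathcal K+\ep'o\subseteq\Pi\subseteq\mathcal K.
\]
Apply this to $\mathcal K=L_j(\mathcal Z)$ for each constraint of the first kind, obtaining $o_j$ and $\Pi_j$. Choose $\zeta_j\in\mathcal Z$ with $L_j(\zeta_j)=o_j$. Let $\bar\zeta$ be the mean of the $\zeta_j$, or any point of $\mathcal Z$ if there are none. Then $\mathcal Z'=(1-\ep)\mathcal Z+\ep\bar\zeta$ satisfies $L_j(\mathcal Z')\subseteq\Pi_j$.

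On $\aff\mathcal Z=\aff\mathcal Z'$, replace each constraint of the first kind by $L_j\in\Pi_j$. All the conditions defining $\mathcal S$ then combine into one linear matrix inequality $\mathcal A(\zeta)\succeq0$ of order at most $p$. Its solution set lies between $\mathcal Z'$ and $\mathcal S$. Remove the common kernel of the matrices $\mathcal A(\zeta)$. Then $\mathcal A$ is positive definite at the mean of the vertices of $\mathcal Z'$. Let $\zeta_0$ maximize $\det\mathcal A$ on $\mathcal Z'$, and apply a congruence so that $\mathcal A(\zeta_0)=\mathrm{Id}$. Differentiating $\log\det\mathcal A$ at $\zeta_0$ shows that $\tr\mathcal A\leq p$ on $\mathcal Z'$. Define
\[
Q(x,s)=\mathcal A\big((1-\ep)\zeta(x,s)+\ep\bar\zeta\big).
\]

Given $g$, the affine function $\Lambda(x,s,y)=s-g(x)+\ep$ is nonnegative on $\mathcal S$ and at most $3$ on $\mathcal Z$. The matrix inequality is strictly feasible. By semidefinite duality, $\Lambda=\kappa_0+\tr(R_0\mathcal A)$ on $\aff\mathcal Z$, for some $\kappa_0\geq0$ and $R_0\succeq0$. Evaluating at $\zeta_0$ gives $\tr R_0\leq3$. The lemma follows with $R=R_0/(1-\ep)$ and $\kappa=4\ep+(\ep\Lambda(\bar\zeta)-\kappa_0)/(1-\ep)$.
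\end{proof}

We can now prove (b). Suppose a program of size $r$ and fan-in $k$ approximates $f_d$ within $\ep\leq\ep_d$, and take $p$ and $Q$ from Lemma \ref{L:factor}. Choose an absolute constant $C_0$ such that all coefficients in \eqref{E:test} have size at most $C_0/2$. Then $x(\mathbf P)=\frac12\mathbf 1+q^{\mathbf P}/C_0$ lies in the cube. Define $t$ by
\[
\frac{mt^{2\Delta}}{200\,\Gamma C_0d}=9\ep.
\]
Since $d\ep/m\leq\sqrt\ep$, we have $t\leq C\ep^{1/(4\Delta)}$. In particular $t\leq1$ if $\ep_0$ is small. Lemma \ref{L:test} gives $f_d(x(\mathbf P))\leq\frac12-9\ep$. We may therefore apply Lemma \ref{L:gram} to the function $\mathbf P\mapsto Q(x(\mathbf P),\frac12-9\ep)$, obtaining $\theta=(\theta_1,\ldots,\theta_N)$ and $W$.

Let $\xi$ be the configuration in which every copy of variable $i$ equals $(\theta_i,t)$. Then $\lambda(\xi)=0$, so $\xi$ is good. Let $g(x)=\frac12+U(\xi)/d$, where $U$ is formed from $q=x-\frac12\mathbf 1$. This function is affine, and $0\leq g\leq f_d$ on the cube. Take $R$ and $\kappa$ from Lemma \ref{L:factor}.

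For every $\mathbf P$ that occurs in the average $T_{z_1}\otimes\cdots\otimes T_{z_N}$ at $\theta$, we have $Z_{P_i}(\theta_i,t)=z_it$ and $\pi_{P_i}(\theta_i,t)=0$. So $g(x(\mathbf P))$ depends only on $z$, and averaging the identity of Lemma \ref{L:factor} gives
\begin{equation}\label{E:identity}
\tr\big(R\,W(z)^TW(z)\big)=\kappa-9\ep+\frac2{C_0d}\sum_vt^{2|S_v|}\big(1-(-1)^{\chi_v}z^{S_v}\big)
\end{equation}
for all $z\in\{\pm1\}^N$. Apply the functional $\pE$ of Lemma \ref{L:pseudo}. The right side of \eqref{E:identity} gives $\kappa-9\ep\leq-\ep$. The left side gives
\[
\sum_{S,S'}\pE[z^Sz^{S'}]\;\rho^{(|S|+|S'|)/2}\,\tr\big(RW_S^TW_{S'}\big).
\]
The terms with $|S|,|S'|\leq D$ form the inner product of two positive semidefinite matrices, so their sum is nonnegative. There are at most $4^N$ other terms, each of absolute value at most $4\rho^{D/2}18^Np$. Hence
\[
\ep\leq4\cdot72^N\,t^{D/8}\,p.
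\]

Recall that $N\leq\Delta n$, $D=\delta n/(8K)$, $n\geq d/(2C_1)$ and $t\leq C\ep^{1/(4\Delta)}$. If $\ep_0$ is small enough and $d$ is large enough, we obtain $p\geq\ep^{-c_1d}$ for an absolute $c_1>0$. For large $d$ this implies $(6kr/\ep)^{3k}\geq\ep^{-c_1d/2}$. Since $k\leq\sqrt d$, we conclude for large $d$ that
\[
r\geq\frac{\ep}{6k}\,\ep^{-c_1d/(6k)}\geq\ep^{-c_1d/(12k)}.
\]
This proves (b). \qed

\section{Proof of Theorem \ref{T:nets}}

Take $f_d$ and $\ep_d$ from Theorem \ref{T:programs}. For part 2, relax each equation in \eqref{E:net} to $y_j\geq\phi_j(A_j(x,y_1,\ldots,y_{j-1}))$ and minimize the output. By monotonicity and induction on $j$, every feasible $y$ dominates the true values of the neurons. So the minimum equals the output of the net. Each constraint says that an affine image of $(x,y)$ lies in the epigraph of $\phi_j$, a convex subset of $\R^{k+1}$. The net is thus a convex program of size $r$ and fan-in $k$, and Theorem \ref{T:programs}(b) applies.

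For part 3, cut the cube into $\lceil1/\ep\rceil^d$ equal subcubes, and take a supporting affine function of $f_d$ at each center. These functions are $1$-Lipschitz and lie below $f_d$. Each is within $\ep$ of $f_d$ on its own subcube, so their maximum is within $\ep$ everywhere.

Part 1 follows from Theorem \ref{T:programs}(a), with $\ell=\lceil\log_2(2/\ep)\rceil$, and the next lemma.

\begin{lemma}\label{L:circuit}
Let $f:[0,1]^d\to[0,1]$ be $1$-Lipschitz. Suppose a Boolean circuit with $s$ nodes, inputs included, computes $f$ within $2^{-\ell}$ on $[0,1]^d\cap2^{-\ell}\Z^d$. Then a $\Relu$ net of width $d+C$ and depth at most $Cds^2$ approximates $f$ uniformly within $2^{1-\ell}$.
\end{lemma}

\begin{proof}
Use $d$ neurons in each layer to carry $x$, and a bounded number of others as registers. Every quantity we compute is bounded on the cube, so it passes through $\Relu$ unchanged after a constant shift. Hence an affine operation, a maximum or a minimum costs $O(1)$ layers.

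Put $\nu=1/(4d+4)$. We need two subroutines for a number $y\in[0,2^b]$, each with $O(1)$ registers and $O(b)$ layers. First, the folds $y\mapsto\min\{y,2^i-y\}$, for $i=b,\ldots,0$, compute $\dist(y,\Z)$ exactly. Second, if $\dist(y,\Z)\geq\nu$, we can read the binary digits of $\lfloor y\rfloor$ in turn. To do so, compare $y$ with $2^{b-1}$ using a ramp of width $\nu$, subtract $2^{b-1}$ times the result, and continue with $2^{b-2}$. The digits of an integer can be read in the same way after adding $1/2$.

The net makes $d+1$ passes, indexed by $j=0,\ldots,d$. Pass $j$ uses the numbers $y_{ij}=2^\ell x_i+j/(d+1)$ and computes $\delta_j=\min_i\dist(y_{ij},\Z)$. It then simulates the circuit on the digits of the $\lfloor y_{ij}\rfloor$. The values of all nodes are stored as the binary digits of one register. For each gate, the net reads at most two digits, combines them by $\min$, $\max$ or $u\mapsto1-u$, and adds the result to the register with the appropriate power of $2$. Finally it assembles the output digits into a number $o_j$. The pass takes $O(s^2)$ layers. If $\delta_j\geq\nu$, the simulation is exact, and $|o_j-f(x)|\leq2^{1-\ell}$.

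Keeping a running maximum, the net outputs
\[
\max\Big\{0,\ \max_j\min\big\{o_j,\ \delta_j/\nu-1\big\}\Big\}.
\]
Passes with $\delta_j<\nu$ contribute nothing, so the output is at most $f(x)+2^{1-\ell}$. For each $i$, at most one $j$ has $\dist(y_{ij},\Z)<2\nu$. Hence some pass has $\delta_j\geq2\nu$. Since $f\leq1$, that pass contributes at least $f(x)-2^{1-\ell}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AXK} B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML 2017.

\bibitem{ABN} A. Anshu, N. Breuckmann, C. Nirkhe. NLTS Hamiltonians from good quantum codes. STOC 2023.

\bibitem{BBHRY} E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.

\bibitem{BN} A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. Math. Oper. Res. 26 (2001).

\bibitem{Bol} B. Bollob\'as. The isoperimetric number of random regular graphs. European J. Combin. 9 (1988).

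\bibitem{BDP} J. Bri\"et, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. 153 (2015).

\bibitem{BI} \emph{Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.} arXiv:2612.35578.

\bibitem{Faw} H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649.

\bibitem{GMSG} A. Gagneux, M. Massias, E. Soubies, R. Gribonval. Convexity in ReLU neural networks: beyond ICNNs? arXiv:2501.03017.

\bibitem{GJW} M. G\"o\"os, R. Jain, T. Watson. Extension complexity of independent set polytopes. SIAM J. Comput. 47 (2018).

\bibitem{GoPT} J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. Math. Oper. Res. 38 (2013).

\bibitem{Gri} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoret. Comput. Sci. 259 (2001).

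\bibitem{GPT} S. Gu, C. Pattison, E. Tang. An efficient decoder for a linear distance quantum LDPC code. STOC 2023.

\bibitem{Han} B. Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. arXiv:1708.02691.

\bibitem{HeLo} C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.

\bibitem{HoLi} M. Hopkins, T.-C. Lin. Explicit lower bounds against $\Omega(n)$-rounds of sum-of-squares. FOCS 2022.

\bibitem{KoLi} P. Kothari, A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

\bibitem{LRS} J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC 2015.

\bibitem{LZ} A. Leverrier, G. Z\'emor. Quantum Tanner codes. FOCS 2022.

\bibitem{PS} R. Powers, E. St\o rmer. Free states of the canonical anticommutation relations. Comm. Math. Phys. 16 (1970).

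\bibitem{Rot} T. Rothvoss. The matching polytope has exponential extension complexity. STOC 2014.

\bibitem{Sch} C. Scheiderer. Spectrahedral shadows. SIAM J. Appl. Algebra Geom. 2 (2018).

\bibitem{VYS} G. Vardi, G. Yehudai, O. Shamir. Width is less important than depth in ReLU neural networks. arXiv:2202.03841.

\bibitem{Yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. J. Comput. System Sci. 43 (1991).

\bibitem{Yar1} D. Yarotsky. Error bounds for approximations with deep ReLU networks. arXiv:1610.01145.

\bibitem{Yar2} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. arXiv:1802.03620.

\end{thebibliography}

\end{document}
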